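# TRUE GLOBAL CONVERGENCE OF A NEWTON DESCENT METHOD FOR SMOOTH MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter made the regularized Josephy–Newton method converge on every solvable monotone complementarity problem by adding a hyperplane projection. They presented this as something that merit function methods do not achieve. We ask whether a descent method that merely damps the Newton step can achieve it, and show that it can when the map is continuously differentiable. We construct a merit function that is computed from one value of the map by solving a scalar equation. At every nonnegative nonsolution, the Newton direction regularized by the value of this function is a direction of strict descent. We use an Armijo rule with one extra term, a penalty on the linearization error. The whole sequence then converges to a solution whenever one exists, even if the solution set is unbounded. For locally Lipschitz Jacobians, suitable choices of one parameter give Q-order 5/3 under a local error bound, and any prescribed order below 2 when the Jacobian at the limit is positive definite. Without the penalty, the iterates can escape to infinity.

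**Key words.** nonlinear complementarity problem, damped Newton method, merit function, regularized gap function, global convergence, superlinear convergence

**AMS subject classifications.** 90C30, 90C33

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

We assume throughout that $F$ is continuously differentiable and is monotone on $\mathbb R^n_+$. In particular, $\nabla F(x)$ is positive semidefinite for $x\ge0$. We write $S$ for the solution set and $r(x)=\min\{x,F(x)\}$ for the natural residual. A pair $(z,w)$ is called *complementary* if $z\ge0$, $w\ge0$, and $\langle z,w\rangle=0$.

At a point $x^k\ge0$, the regularized form of the Josephy–Newton method [7] computes $z^k$ such that $(z^k,\varphi_k(z^k))$ is complementary, where

$$\varphi_k(z)=F(x^k)+(\nabla F(x^k)+\mu_kI)(z-x^k),\qquad \mu_k>0. \tag{1.2}$$

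This linear complementarity problem has a positive definite matrix, and hence a unique solution [3]. The classical globalization is damping:

$$x^{k+1}=x^k+\alpha_k(z^k-x^k),\qquad \alpha_k\in(0,1]. \tag{1.3}$$

The stepsize is chosen to decrease a *merit function*, that is, a continuous nonnegative function on $\mathbb R^n_+$ whose zero set is $S$.

Convergence theorems for such methods need more than monotonicity. The gap function method [10] requires a compact feasible set, and the regularized gap function method [15] requires strong monotonicity. The methods of [4, 12] switch to gradient steps when the Newton step is unavailable or unsuitable, and need further assumptions to keep the iterates bounded. Monotone problems are treated by changing the merit function during the run in [19], on compact sets, and in [14], for bounded solution sets.

Solodov and Svaiter [13] replaced (1.3) by a projection onto a separating hyperplane. Their method is *truly globally convergent*: its subproblems are solvable, and the whole sequence converges to a solution whenever $S\neq\emptyset$. They point out that an unbounded $S$ makes every level set of every merit function unbounded. They conclude that globalizations based on merit functions lack this convergence property. Later methods with the property have kept a projection [17, 18], or have solved nonlinear proximal subproblems in an inner loop [16]. The Newton methods with complexity bounds in [11] use an extragradient step. The regularized Newton flows of [1, 2] converge without such corrections. However, they evolve in continuous time on the graph of the monotone operator, which damped steps for (1.1) need not follow.

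This leads to the following question.

*Can a method of the form (1.2)–(1.3), decreasing one fixed merit function at every step, be truly globally convergent and locally superlinear?*

We show that it can. There are three obstacles.

1. The Newton direction must be a descent direction for the same function on every monotone problem. Where $x>0$ and $F$ is locally a small nonzero constant, the natural residual and the regularized gap function are locally constant too. We construct a function $\Psi$ for which the choice $\mu_k=\Psi(x^k)$ always gives strict descent (Lemma 3.1).

2. Descent alone does not keep the iterates bounded. If $\mu_k=O(\|r(x^k)\|)$, then for *every* continuous merit function of $(x,F(x))$ there is a smooth solvable problem on which full steps reduce that function geometrically and diverge (Theorem 3.4). We obtain convergence by charging the linearization error against the decrease of $\Psi$ (Theorem 3.3). Any positive weight on this charge suffices, while weight zero does not.

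3. The linesearch must eventually accept full steps. Theorem 4.2 proves this without strict complementarity, which is assumed in [10, 15], and allows nonisolated solutions.

To our knowledge, this is the first method with all the properties in the question. It requires differentiability, whereas the global theorem of [13] needs only continuity.

The function $\Psi$ is built from Fukushima's regularized gap function [5]. The Lyapunov function in Theorem 3.3 is adapted from Attouch and Svaiter [1], and closed-loop choices of the regularization parameter appear in [2]. The estimate of the Newton step under an error bound follows a known pattern [9, 18]; see [8] for recent local results under Hölderian error bounds.

## 2. The algorithm

We begin with the idea behind $\Psi$. Consider the regularized gap function

$$\max_{u\ge0}\Big\{\langle F(x),x-u\rangle-\frac\mu2\|x-u\|^2\Big\}.$$

Its derivative along the direction given by (1.2) is nonpositive when the two parameters $\mu$ coincide. Since $\mu$ must tend to zero for fast convergence, we take as merit function the value of $\mu$ at which the gap meets a prescribed threshold. To make the descent strict, we add to $F$ a small field $h$ whose modulus of monotonicity dominates $\|h\|^2$. A Riccati inequality of this kind cannot hold strictly on a whole line, so the construction uses the shape of the orthant.

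Let $\mathbf 1$ be the vector of ones, and set

$$\kappa=\frac1{64n^2},\qquad s(x)=1+\langle\mathbf 1,x\rangle,\qquad h(x)=\kappa\left(\frac{x}{s(x)^2}-\frac{2\cdot\mathbf 1}{s(x)}\right).$$

**Lemma 2.1.** *For $x\ge0$, $s=s(x)$, and $v\in\mathbb R^n$,*

$$\|h(x)\|\le\frac{3\sqrt n\,\kappa}{s}\le\frac1{20},\qquad \|\nabla h(x)\|\le\frac{5n\kappa}{s^2},\qquad \langle\nabla h(x)v,v\rangle\ge\frac{\kappa}{2s^2}\|v\|^2 .$$

*Proof.* We have $\|x\|\le s$ and

$$\nabla h(x)=\frac{\kappa}{s^2}\Big(I-2\,\frac xs\,\mathbf 1^\top+2\cdot\mathbf 1\mathbf 1^\top\Big).$$

The two norm bounds follow. The last inequality follows from $2\|v\|\,|\langle\mathbf 1,v\rangle|\le\frac12\|v\|^2+2\langle\mathbf 1,v\rangle^2$. □

Fix a parameter $a>0$. For $\mu>0$ define the increasing functions

$$\eta(\mu)=\Big(\frac{\mu}{1+\mu}\Big)^a\in(0,1),\qquad c(\mu)=\mu\,\eta(\mu)^2,$$

and let

$$E(x,\mu)=\max_{u\ge0}\Big\{\langle F(x)+c(\mu)h(x),\,x-u\rangle-\frac\mu2\|x-u\|^2\Big\}-c(\mu). \tag{2.1}$$

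We omit arguments when no confusion can arise. The maximizer in (2.1) is $u=[x-(F+ch)/\mu]^+$. Put

$$v=x-u,\qquad \hat w=F+ch-\mu v. \tag{2.2}$$

Then $(u,\hat w)$ is complementary, and

$$E=\langle\hat w,x\rangle+\frac\mu2\|v\|^2-c. \tag{2.3}$$

The maximizer is unique and depends continuously on $(x,\mu)$. Hence $E$ is continuously differentiable on $\{s(x)>0,\ \mu>0\}$, with

$$\langle\nabla_xE,d\rangle=\langle(\nabla F+c\nabla h)d,v\rangle+\langle\hat w,d\rangle, \tag{2.4}$$

$$-\partial_\mu E=\tfrac12\|v\|^2+c'\,(1-\langle h,v\rangle),\qquad c'=\Big(1+\frac{2a}{1+\mu}\Big)\eta^2. \tag{2.5}$$

If $x\ge0$ and $E(x,\mu)=0$, then (2.3), (2.5), and Lemma 2.1 give

$$\|v\|\le\sqrt2\,\eta,\qquad |\langle h,v\rangle|\le\tfrac1{10},\qquad 0<-\partial_\mu E\le3(1+a)\eta^2. \tag{2.6}$$

**Proposition 2.2.** *For $x\in\mathbb R^n_+\setminus S$, the equation $E(x,\mu)=0$ has a unique root $\mu=\Psi(x)>0$. Set $\Psi=0$ on $S$. Then $\Psi$ is continuous on $\mathbb R^n_+$. It is continuously differentiable on $\mathbb R^n_+\setminus S$, where $\nabla\Psi=\nabla_xE/(-\partial_\mu E)$.*

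*Proof.* By (2.6), $E(x,\cdot)$ has negative derivative at each of its zeros, so it has at most one. Also,

$$E\le\frac{\|F+ch\|^2}{2\mu}-c\le\frac{\|F\|^2}{\mu}+c\|h\|^2-c,$$

which is negative for large $\mu$. If $x\notin S$, then $\langle F(x),x-u\rangle>0$ for some $u\ge0$, so $E>0$ for small $\mu$. Thus the root exists.

If $x\in S$, then $\langle F(x),x-u\rangle\le0$ for all $u\ge0$. Hence $E\le c^2\|h\|^2/(2\mu)-c<0$ for all $\mu>0$.

In both cases $E(x,\mu)$ has the sign of $\Psi(x)-\mu$ for every $\mu>0$. This proves continuity. Differentiability follows from the implicit function theorem. □

Once $F(x)$ is known, finding $\Psi(x)$ is a one-dimensional root search. Each trial value costs $O(n)$ operations and no new evaluation of $F$. For $x\in\mathbb R^n_+\setminus S$ define

$$\Delta(x)=\frac{\kappa\,c(\Psi(x))}{6(1+a)\,s(x)^2}.$$

The method is as follows.

**Algorithm 2.3.** Choose $x^0\ge0$, $\beta,\sigma\in(0,1)$, and $\lambda>0$. Set $k:=0$.

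*Newton Step.* Let $\mu_k=\Psi(x^k)$, and stop if $\mu_k=0$. Put $\eta_k=\eta(\mu_k)$ and $\Delta_k=\Delta(x^k)$. Find a complementary pair $(z^k,w^k)$ such that $d^k=z^k-x^k$ and $e^k=w^k-\varphi_k(z^k)$ satisfy

$$\|e^k\|\le\min\{\eta_k\Delta_k,\ \tfrac12\mu_k\|d^k\|\}. \tag{2.7}$$

*Linesearch Step.* Let

$$R_k(\alpha)=F(x^k+\alpha d^k)-F(x^k)-\alpha\nabla F(x^k)d^k.$$

Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$\Psi(x^k+\alpha d^k)+\frac{\lambda}{\eta_k}\|R_k(\alpha)\|\le\Psi(x^k)-\sigma\alpha\Delta_k. \tag{2.8}$$

Set $x^{k+1}=x^k+\alpha_kd^k$ and $k:=k+1$, and repeat.

The exact solution of the subproblem satisfies (2.7) with $e^k=0$, and it has $d^k\neq0$. Any convergent solver also meets (2.7) after finitely many steps. Indeed, as in [13], an approximate solution $\tilde z$ with residual $\tilde e=\min\{\tilde z,\varphi_k(\tilde z)\}$ yields the complementary pair $(\tilde z-\tilde e,\varphi_k(\tilde z)-\tilde e)$. For this pair, $\|e^k\|=O(\|\tilde e\|)$.

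All iterates are nonnegative, and each trial stepsize costs one evaluation of $F$.

## 3. Global convergence analysis

We first establish the descent property.

**Lemma 3.1.** *Let $x\in\mathbb R^n_+\setminus S$ and $\mu=\Psi(x)$. Let $(z,w)$ be complementary, let $d=z-x$, and suppose that*

$$w=F(x)+(\nabla F(x)+\mu I)d+e,\qquad \|e\|\le\eta(\mu)\Delta(x).$$

*Then $\langle\nabla\Psi(x),d\rangle\le-\Delta(x)<0$.*

*Proof.* Write $J=\nabla F(x)$. Take $u,v,\hat w$ from (2.2), and let $q=z-u=v+d$. Then

$$Jd=w-\hat w-\mu q+ch-e.$$

Since $\langle Jd,d\rangle\ge0$ and both $(z,w)$ and $(u,\hat w)$ are complementary,

$$\langle Jd,v\rangle\le\langle Jd,q\rangle=-\langle w,u\rangle-\langle\hat w,z\rangle-\mu\|q\|^2+\langle ch-e,q\rangle .$$

Insert this in (2.4), drop the term $-\langle w,u\rangle\le0$, and use $\langle\nabla h\,d,v\rangle=\langle\nabla h\,q,v\rangle-\langle\nabla h\,v,v\rangle$. With $b=h+\nabla h^\top v-e/c$, we obtain

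$$\langle\nabla_xE,d\rangle\le-\Big[\langle\hat w,x\rangle+c\langle\nabla h\,v,v\rangle\Big]+\Big[c\langle b,q\rangle-\mu\|q\|^2\Big]. \tag{3.1}$$

Consider the first bracket. Lemma 2.1, the inequality $\kappa\eta^2/s^2\le1$, and (2.3) with $E=0$ give

$$\langle\hat w,x\rangle+c\langle\nabla h\,v,v\rangle\ \ge\ \langle\hat w,x\rangle+\frac{\kappa\eta^2}{s^2}\cdot\frac\mu2\|v\|^2\ \ge\ \frac{\kappa\eta^2c}{s^2}.$$

For the second bracket, Lemma 2.1 and (2.6) give

$$\|b\|\le\Big(3\sqrt n+5\sqrt2\,n+\frac16\Big)\frac\kappa s\le\frac{11n\kappa}{s},\qquad\text{so}\qquad \|b\|^2\le\frac{2\kappa}{s^2}.$$

Therefore

$$c\langle b,q\rangle-\mu\|q\|^2\le\frac{c^2\|b\|^2}{4\mu}\le\frac{\kappa\eta^2c}{2s^2}.$$

By (3.1), $\langle\nabla_xE,d\rangle\le-\kappa\eta^2c/(2s^2)$. The claim now follows from Proposition 2.2 and the last inequality in (2.6). □

Since $R_k(\alpha)=o(\alpha)$, Lemma 3.1 shows that (2.8) holds for all small $\alpha>0$. Thus the algorithm is well defined.

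The next lemma relates $\Psi$ to other measures of error.

**Lemma 3.2.** *Let $x\ge0$, $\mu=\Psi(x)>0$, and $\eta=\eta(\mu)$.*

(i) *For every $y\ge0$, $\ \langle F(x),x-y\rangle\le2\mu\eta\,(1+\|x-y\|)$.*

(ii) *If $(x,w)$ is complementary, then $\mu\eta\le2\|F(x)-w\|$.*

(iii) *If $\mu\le1$, then $\|r(x)\|^2\le8\mu^{1+2a}$.*

*Proof.* (i) Let $\theta=\eta/(1+\|x-y\|)$, and use the feasible point $x-\theta(x-y)$ in (2.1). Since $E=0$,

$$\theta\langle F(x),x-y\rangle\le c\|h\|\eta+\frac\mu2\eta^2+c\le2c.$$

Dividing by $\theta$ gives (i).

(ii) At the maximizer in (2.1) we have $\langle w,v\rangle=-\langle w,u\rangle\le0$. By (2.6),

$$c\le\langle F+ch,v\rangle\le\sqrt2\,\eta\|F-w\|+\frac c{10},$$

which gives (ii).

(iii) Use the feasible point $[x-F(x)]^+=x-r(x)$ in (2.1). Since $\langle F,r\rangle\ge\|r\|^2$ and $c\le\mu\le1$,

$$\tfrac12\|r\|^2\le c\|h\|\|r\|+c\le\tfrac14\|r\|^2+2c.$$

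Finally, $c\le\mu^{1+2a}$. □

We can now prove the main result.

**Theorem 3.3.** *Let $F$ be continuously differentiable and monotone on $\mathbb R^n_+$. Then Algorithm 2.3 either stops at a solution or generates an infinite sequence along which $\Psi$ strictly decreases. In the second case, $\{x^k\}$ converges to a solution if $S\ne\emptyset$, and $\|x^k\|\to\infty$ if $S=\emptyset$.*

*Proof.* Assume that the sequence is infinite. By (2.8), $\{\mu_k\}$ strictly decreases, and

$$\sigma\alpha_k\Delta_k\le\mu_k-\mu_{k+1},\qquad \lambda\|R_k(\alpha_k)\|\le\eta_k(\mu_k-\mu_{k+1}). \tag{3.2}$$

We first show that every accumulation point is a solution. Suppose that $x^k\to\hat x\notin S$ along a subsequence. Along it, $\mu_k$, $\eta_k$, and $\Delta_k$ have positive limits, so $\alpha_k\to0$ by (3.2).

We have $\langle w^k,d^k\rangle=-\langle w^k,x^k\rangle\le0$. Together with (2.7), this gives $\|d^k\|\le2\|F(x^k)\|/\mu_k$. Hence $d^k$ is bounded along the subsequence. Both $\Psi$ and $F$ are continuously differentiable near $\hat x$. For $\alpha=\alpha_k/\beta$, Lemma 3.1 therefore bounds the left side of (2.8) by

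$$\mu_k-\alpha\Delta_k+o(\alpha).$$

Since $\sigma<1$, this stepsize would eventually have been accepted, a contradiction. In particular, the assertion for $S=\emptyset$ is proved.

Now let $\bar x\in S$, and put $g(x)=\langle F(x),x-\bar x\rangle$. By monotonicity, $g\ge0$ on $\mathbb R^n_+$. Fix $k$ and drop the index. Write

$$x^+=x^{k+1},\qquad y=x^k-\bar x,\qquad J=\nabla F(x^k),\qquad R=R_k(\alpha_k).$$

Expanding $F(x^+)=F(x)+\alpha Jd+R$, we have the identity

$$g(x^+)=(1-\alpha)g(x)+\alpha\langle F(x)+Jd,\,z-\bar x\rangle-\alpha(1-\alpha)\langle Jd,d\rangle+\langle R,x^+-\bar x\rangle. \tag{3.3}$$

Here $F(x)+Jd=w-\mu d-e$ and $\langle w,z-\bar x\rangle\le0$. Also $\|z-\bar x\|\le\|x^+-\bar x\|+\|d\|$. Using $\|e\|\le\mu\|d\|/2$, we get

$$\langle F(x)+Jd,\,z-\bar x\rangle\le-\mu\langle d,y\rangle-\frac\mu2\|d\|^2+\|e\|\,\|x^+-\bar x\|.$$

Substitute this in (3.3), and add the identity

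$$\frac\mu2\|x^+-\bar x\|^2=\frac\mu2\|y\|^2+\alpha\mu\langle d,y\rangle+\frac{\alpha^2\mu}2\|d\|^2.$$

Since $\alpha\le1$ and $g(x)\ge0$, the result is

$$g(x^+)+\frac\mu2\|x^+-\bar x\|^2\le g(x)+\frac\mu2\|x-\bar x\|^2+\big(\|R\|+\alpha\|e\|\big)\|x^+-\bar x\|. \tag{3.4}$$

Define

$$V_k=\frac{g(x^k)}{\mu_k}+\frac12\|x^k-\bar x\|^2,\qquad \varepsilon_k=\frac{\eta_k}{\mu_k}(\mu_k-\mu_{k+1}).$$

By (2.7) and (3.2),

$$\frac{\|R_k(\alpha_k)\|+\alpha_k\|e^k\|}{\mu_k}\le\Big(\frac1\lambda+\frac1\sigma\Big)\varepsilon_k .$$

By Lemma 3.2(i) and $\eta_{k+1}\le\eta_k$,

$$g(x^{k+1})\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big)\le2\varepsilon_k\big(1+\|x^{k+1}-\bar x\|\big).$$

Divide (3.4) by $\mu_k$ and apply these two estimates. With $C_0=2+1/\lambda+1/\sigma$, we obtain

$$V_{k+1}\le V_k+C_0\,\varepsilon_k\big(1+\|x^{k+1}-\bar x\|\big). \tag{3.5}$$

The numbers $\varepsilon_k$ are summable. Indeed, let $\bar a=\min\{a,1\}$. Then $\eta_k\le\mu_k^{\bar a}$, and

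$$\Sigma:=\sum_k\varepsilon_k\le\sum_k\int_{\mu_{k+1}}^{\mu_k}t^{\bar a-1}\,dt\le\frac{\mu_0^{\bar a}}{\bar a}.$$

Let $D_k=\max_{l\le k}\|x^l-\bar x\|$. Summing (3.5) gives

$$\tfrac12D_k^2\le V_0+C_0\Sigma\,(1+D_k).$$

Hence $\{x^k\}$ is bounded, and (3.5) then shows that $\{V_k\}$ converges.

The sequence has an accumulation point $\hat x$, which lies in $S$ by the first part of the proof. Consequently $\mu_k\to0$, and Lemma 3.2(i) gives $g(x^k)/\mu_k\to0$. Therefore $\|x^k-\bar x\|$ converges for every $\bar x\in S$. Taking $\bar x=\hat x$ shows that $x^k\to\hat x$. □

The next result shows that the penalty cannot be removed from (2.8). It also confirms the concern of [13] for every continuous merit function of $(x,F(x))$, when the regularization is at most proportional to the residual.

**Theorem 3.4.** *In each of the following settings there are a $C^\infty$ monotone map $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$ and a starting point $x^0>0$ for which $\|x^k\|\to\infty$.*

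(a) *Algorithm 2.3 is run with $\lambda=0$, any given $a,\beta,\sigma$, and exact solutions of the subproblems.*

(b) *Full exact steps $x^{k+1}=z^k$ are taken with $\mu_k=m(x^k,F(x^k))$. Here $m$ is any given function satisfying $0<m(x,y)\le C\|\min\{x,y\}\|$ at noncomplementary pairs.*

*In (b), let $\gamma\in(0,1)$ be given, together with a continuous function $\Theta\ge0$ on $\mathbb R^2_+\times\mathbb R^2$ that vanishes exactly at complementary pairs. Then $F$ can be chosen so that, in addition,*

$$\Theta(x^{k+1},F(x^{k+1}))\le\gamma\,\Theta(x^k,F(x^k))\qquad\text{for all }k.$$

*Proof.* Consider the convex function $\phi(x)=x_2-2+e^{-x_1}$. Let $f$ be a $C^\infty$ function with $f=0$ on $(-\infty,0]$ and $f'>0$ on $(0,\infty)$, and put $F_0=f(\phi)\nabla\phi$. Then $F_0(0)=0$. The Jacobian

$$\nabla F_0=f'(\phi)\nabla\phi\nabla\phi^\top+f(\phi)\nabla^2\phi$$

is positive semidefinite everywhere, and positive definite where $\phi>0$.

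For $t\ge1$ let $\xi(t)=(t,\ 2-e^{-t}+1/t)$. Then $\xi(t)\ge\mathbf 1$, $\phi(\xi(t))=1/t$, and $\|\xi'(t)\|\le2$. We shall take $x^k=\xi(t_k)$, where $t_k\to\infty$ and $\ell_k=t_{k+1}-t_k\in(0,1]$ satisfy

$$8\mu_k\ell_kt_k^2<f(1/t_k). \tag{3.6}$$

We first show that any such sequence consists of exact Newton points for a modification of $F_0$. Put $d^k=x^{k+1}-x^k$. By convexity of $\phi$,

$$\langle\nabla\phi(x^k),d^k\rangle\le\frac1{t_{k+1}}-\frac1{t_k}\le-\frac{\ell_k}{2t_k^2}.$$

Since $\|d^k\|\le2\ell_k$, (3.6) gives $\langle F_0(x^k)+\mu_kd^k,d^k\rangle<0$. Hence there is a symmetric positive definite matrix $M_k$ with

$$M_kd^k=-F_0(x^k)-\mu_kd^k.$$

Let $J_k=\nabla F_0(x^k)$, and define

$$F(x)=F_0(x)+\sum_k\psi_k(\|x-x^k\|)\,(M_k-J_k)(x-x^k).$$

Here $\psi_k$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes beyond a radius $\rho_k$. We also require $\sup_\tau|\tau\psi_k'(\tau)|$ to be small, which is achieved by a slowly varying function of $\log\tau$.

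Choose the radii so that the balls are disjoint and lie in $\{\phi>0\}$. They form a locally finite family, so $F$ is $C^\infty$ and $F(0)=0$. On the $k$th ball, $\nabla F$ differs from $(1-\psi_k)J_k+\psi_kM_k$ by at most

$$\|\nabla F_0(x)-J_k\|+\|M_k-J_k\|\sup_\tau|\tau\psi_k'(\tau)|.$$

Both $J_k$ and $M_k$ are positive definite. So $\nabla F$ is positive definite on this ball if $\rho_k$ and the supremum are small enough. Thus $F$ is monotone, $F(x^k)=F_0(x^k)$, and $\nabla F(x^k)=M_k$. It follows that $\varphi_k(x^{k+1})=0$, so $x^{k+1}$ solves the subproblem.

All merit values and regularization parameters at the points $x^k$ are the same for $F$ and $F_0$. It remains to choose $f$ and $\{t_k\}$. Let $\chi(\tau)=e^{-1/\tau}$ for $\tau>0$, and $\chi(\tau)=0$ otherwise.

*Part* (a). Take $f=\chi$. Let $y(t)=F_0(\xi(t))=(-e^{-2t},e^{-t})$, and let $\mu(t)=\Psi(\xi(t))$, computed for $F_0$. Lemma 3.2(ii) with $w=0$ shows that $\mu(t)\to0$. By (2.6), the maximizer $u=\xi(t)-v$ is positive for large $t$, so $\hat w=0$. Then (2.2) and (2.3) give

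$$y+ch=\mu v,\qquad \|v\|=\sqrt2\,\eta.$$

Since $c=o(\mu\eta)$, we have $\sqrt2\,\mu\eta\sim e^{-t}$. In particular, $\eta$ decays exponentially in $t$.

Moreover, $y'=-y+O(e^{-2t})=-\mu v+o(\mu\eta)$. By (2.4) and (2.5),

$$\mu'(t)=\frac{\langle y'+c\nabla h\,\xi',v\rangle}{-\partial_\mu E}=\frac{-(2+o(1))\mu\eta^2}{(2+2a+o(1))\eta^2}=-\frac{1+o(1)}{1+a}\,\mu .$$

Take $t_0$ large, $\mu_k=\mu(t_k)$, and $\ell_k=\eta_k^{3/2}$. Then $t_k\to\infty$, because $\ell_k$ is a positive continuous function of $t_k$. Condition (3.6) holds because $t^2\eta^{1/2}\to0$. Finally,

$$\mu_k-\mu_{k+1}\ge\frac{\mu_k\ell_k}{4(1+a)}\ge\mu_k\eta_k^2\ge\Delta_k .$$

So (2.8) with $\lambda=0$ accepts every full step.

*Part* (b). Whatever $f$ is, $\mu_k\le C\|F_0(x^k)\|\le2Cf(1/t_k)$. Hence (3.6) holds for $t_0=1$ and $\ell_k=\min\{1,1/(32Ct_k^2)\}$, and again $t_k\to\infty$. Let

$$f(\tau)=\sum_k\omega_k\,\chi(\tau-1/t_{k+1}),\qquad 0<\omega_{k+1}\le\omega_k/2 .$$

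Every derivative of $\chi$ is bounded, so $f$ has the required properties. Also,

$$0<\omega_k\,\chi(1/t_k-1/t_{k+1})\le f(1/t_k)\le2\omega_k .$$

The function $\tau\mapsto\Theta(x^k,\tau\nabla\phi(x^k))$ is continuous, vanishes at $0$, and is positive for $\tau>0$. Once $\omega_k$ is fixed, the value of $\Theta$ at the $k$th iterate thus has a positive lower bound independent of later choices. Taking $\omega_{k+1}$ small enough gives the stated decrease. □

## 4. Local convergence analysis

We say that the *local error bound* holds at $\bar x\in S$ if there is $\theta>0$ such that

$$\operatorname{dist}(x,S)\le\theta\|r(x)\|\qquad\text{for all }x\ge0\text{ near }\bar x. \tag{4.1}$$

This condition allows nonisolated solutions. We use the following known sufficient condition.

**Lemma 4.1** ([6, Proposition 4.4]; see [13, Lemma 4.1]). *If $\bar x\in S$ and $\nabla F(\bar x)$ is positive definite, then $\|x-\bar x\|\le\theta\|r(x)\|$ for some $\theta>0$ and all $x$ near $\bar x$.*

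**Theorem 4.2.** *In the setting of Theorem 3.3, let $\{x^k\}$ be infinite with limit $\bar x$. Let $\nabla F$ be Hölder continuous near $\bar x$ with exponent $p\in(0,1]$. Assume one of the following:*

(A) *the local error bound holds at $\bar x$, and $p(2a+1)\ge2$;*

(B) *$\nabla F(\bar x)$ is positive definite, and $p(2a+1)>1$.*

*Then $\alpha_k=1$ for all large $k$, and*

$$\|x^{k+1}-\bar x\|=O\big(\|x^k-\bar x\|^{1+\min\{p,\,1/(1+a)\}}\big).$$

*Proof.* Throughout, $k$ is large and $C$ denotes constants independent of $k$. In both cases (4.1) holds and $p(2a+1)>1$. Let $\delta_k=\operatorname{dist}(x^k,S)$. Since $\mu_k\to0$, Lemma 3.2(iii) gives

$$\delta_k\le C\mu_k^{a+1/2}. \tag{4.2}$$

We first bound the Newton step. Let $\hat x^k$ be the solution nearest to $x^k$, and let $J_k=\nabla F(x^k)$. The pairs $(z^k,w^k)$ and $(\hat x^k,F(\hat x^k))$ are complementary, so

$$\langle w^k-F(\hat x^k),\,z^k-\hat x^k\rangle\le0.$$

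Furthermore,

$$w^k-F(\hat x^k)=(J_k+\mu_kI)(z^k-\hat x^k)+\big[F(x^k)+J_k(\hat x^k-x^k)-F(\hat x^k)\big]+\mu_k(\hat x^k-x^k)+e^k .$$

Let $\nu_k\ge0$ be the least eigenvalue of the symmetric part of $J_k$. The last two relations, Hölder continuity, and (2.7) yield

$$(\nu_k+\mu_k)\|z^k-\hat x^k\|\le C\delta_k^{1+p}+\mu_k\delta_k+\tfrac12\mu_k\|d^k\| .$$

Under (A), (4.2) gives $\delta_k^p\le C\mu_k$. Under (B), $\nu_k$ is bounded away from zero. In either case $\|z^k-\hat x^k\|\le C\delta_k+\frac12\|d^k\|$, and hence

$$\|d^k\|\le C\delta_k. \tag{4.3}$$

We next show that the full step is accepted. By (4.3), $\|R_k(1)\|\le C\delta_k^{1+p}$, and

$$\|F(z^k)-w^k\|=\|R_k(1)-\mu_kd^k-e^k\|\le C(\delta_k^p+\mu_k)\delta_k. \tag{4.4}$$

Since $(1+p)(a+\frac12)>1+a$, (4.2) shows that both $\|R_k(1)\|$ and $\|F(z^k)-w^k\|$ are $o(\mu_k^{1+a})$.

Recall that $\eta(\mu)\sim\mu^a$ as $\mu\to0$. Thus $\|R_k(1)\|/\eta_k=o(\mu_k)$. Lemma 3.2(ii), applied at $z^k$, gives $\Psi(z^k)=o(\mu_k)$. Since also $\Delta_k=o(\mu_k)$, condition (2.8) holds with $\alpha=1$.

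Therefore $x^{k+1}=z^k$. Because $\min\{z^k,w^k\}=0$, we have $\|r(z^k)\|\le\|F(z^k)-w^k\|$. By (4.1) and (4.4),

$$\delta_{k+1}\le C(\delta_k^p+\mu_k)\delta_k=o(\delta_k). \tag{4.5}$$

Together with (4.3), this gives

$$\delta_k\le\|x^k-\bar x\|\le\sum_{l\ge k}\|d^l\|\le C\delta_k. \tag{4.6}$$

It remains to bound $\mu_k$. By (4.4), $w^k\to F(\bar x)$. So $x^{k+1}_i=0$ for large $k$ whenever $F_i(\bar x)>0$. Hence $(x^k,F(\bar x))$ is eventually complementary, and Lemma 3.2(ii) gives

$$\mu_k^{1+a}\le C\|F(x^k)-F(\bar x)\|\le C\|x^k-\bar x\|.$$

Combining this with (4.5) and (4.6) completes the proof. □

*Remark.* For a locally Lipschitz Jacobian, the choice $a=1/2$ gives order $5/3$ under the error bound alone. Under (B), every $a>0$ is then admissible, and the order $1+1/(1+a)$ can be made arbitrarily close to $2$. For comparison, estimate (4.22) of [13] assumes positive definiteness and $\mu_k=\|r(x^k)\|^t$. It yields order at most $1+\min\{t,p-t\}\le3/2$.

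## 5. Concluding remarks

For continuously differentiable monotone complementarity problems, true global convergence does not require a projection step or a change of merit function. A damped Newton method attains it while strictly decreasing one fixed function, even when all level sets of that function are unbounded. The decrease of the merit function provides a finite budget for the linearization errors, and this budget replaces the usual compactness argument.

Our results are theoretical, and the constant $\kappa$ has not been optimized. Theorem 3.4(a) concerns the rule (2.8), whose required decrease is measured by $\Delta_k$. We do not know whether some other merit function or stepsize rule, testing only values and directional derivatives of the merit function, could give Theorem 3.3 without the penalty.
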